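# Sharp inner tolerances and order reduction for the multilevel correction method in elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the boundary value problems must be solved in the multilevel correction method of Gong, Xie and Yan. The setting is linear-quadratic control on a convex polytope, with linear elements and a sufficiently fine coarse mesh. Second order convergence in $L^2$ is known when the inner errors are $O(h^2)$ in energy. We prove that this exponent cannot be lowered for any problem whose optimal state and adjoint state are not both zero. If the inner errors are $O(h^2)$ in $L^2$ and $O(h^\sigma)$ in energy, with $1\le\sigma<2$, the largest possible final error has exact order $1+\sigma/2$ when state and adjoint are linearly independent, and $\sigma$ otherwise.

The loss also occurs with actual solvers. Consider symmetric multigrid cycles with sufficiently damped Jacobi or Richardson smoothing, started from the previous level, and control bounds enclosing $[-1,1]$. Any fixed, sufficiently large number of cycles gives a control error of exact order one in the worst case over the unit ball of $L^2$ data. Second order in this sense requires inner work of order $N\log N$. For one class of solvers of linear cost we also construct a fixed problem on which the order is $3/2$.

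**Keywords:** Optimal control problems, elliptic equation, multilevel correction method, inexact solves, order reduction, lower bounds

## 1. Introduction

Finite element discretizations of elliptic control problems lead to large optimization problems, and one would like to solve them at the cost of a few boundary value problems. Multigrid methods with this purpose go back to Hackbusch [7].

Gong, Xie and Yan [6] proposed such a method, based on the multilevel correction idea of Lin and Xie [10]. On each new mesh it solves one state equation and one adjoint equation. It adds the two results to a fixed coarse space $V_H$ and solves the control problem on the enlarged space. They prove an $O(h^2)$ error in $L^2$ when the two equations are solved up to an $H^1$ error $O(h^2)$. Their work estimate assumes that such a solve costs $O(N)$ operations for $N$ unknowns.

This tolerance is one order below the discretization error in $H^1$. Nested iteration with a fixed number of suitable cycles gives only $O(h)$ in $H^1$, although it gives $O(h^2)$ in $L^2$ [8]. Since the final estimate is in $L^2$, one might expect this to suffice. Versions of multilevel correction with a fixed number of cycles have been analyzed for eigenvalue problems [11] and semilinear equations [12]. They are optimal in energy, and the $L^2$ bounds given there are of the form $O(Hh)$. The closest lower bound we know is due to Bornemann and Krause [2], who proved that cascadic multigrid, which has no coarse grid corrections, is not optimal in $L^2$.

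We show that the tolerance of [6] is necessary, even when the inner solves are second order accurate in $L^2$. Let $y$ and $p$ be the optimal state and adjoint state of the linear-quadratic problem, not both zero, and let $H$ be small. Theorem 3.3 gives the following exact orders for the sum of the three $L^2$ errors, maximized over all inner errors within the tolerances.

| Energy tolerance | $y,p$ linearly independent | $y,p$ linearly dependent |
|---|---|---|
| $h^\sigma$, $1\le\sigma<2$ | $1+\sigma/2$ | $\sigma$ |
| $h$ (discretization accuracy) | $3/2$ | $1$ |

The cause is the correction step. It essentially replaces an inner error $r$ by $r-R_Wr$, where $R_W$ is the Ritz projection onto the enlarged space. Ritz projections are known not to be stable in $L^2$ [1], and two mechanisms make this matter here. The kinks of coarse functions detect $r$ along the faces of the coarse mesh. Moreover, an added vector with smooth and oscillating parts of comparable energy turns an oscillating error into a smooth one.

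We then show that both mechanisms act on the errors of actual solvers, under the smoothing and contraction assumptions of Section 4.

- With a fixed number of V- or W-cycles, the control error has exact order one in the worst case over the unit ball of data. Uniform second order costs $N\log N$ (Theorems 4.3 and 4.4).
- For cycles with one smoothing step on each side and an accurate solver on the next coarser level, there is a fixed $L^2$ target for which the order is $3/2$ (Theorem 4.5).
- For a single correction step, there is a lower bound for every continuous and sufficiently contractive inner solver, and the target may be smooth (Theorem 5.1).

Section 2 collects facts about the discretization. Section 3 determines the sharp tolerance, and Section 4 treats multigrid inner solvers. Section 5 gives the example for general solvers. Section 6 shows that a classical defect correction step does not suffer the loss, and the last section contains some remarks.

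## 2. Finite element approximation of the optimal control problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and put $a(v,w)=(\nabla v,\nabla w)$ and $|v|_1=a(v,v)^{1/2}$. The symbol $|\cdot|_1$ also denotes the induced operator norm.

Given $f,y_d\in L^2(\Omega)$, $\alpha>0$ and bounds $u_a<u_b$ in $L^\infty(\Omega)$, consider
$$
\min_{u_a\le u\le u_b}\ \tfrac12\|y-y_d\|_0^2+\tfrac\alpha2\|u\|_0^2
\quad\text{subject to}\quad -\Delta y=f+u,\quad y\in H_0^1(\Omega).
$$
Let $S=(-\Delta)^{-1}$, and let $P$ be the $L^2$ projection onto the admissible set. For a closed subspace $X\subset H_0^1(\Omega)$, let $R_X$ be the $a$-orthogonal projection onto $X$ and put $S_X=R_XS$. The operator $S_X$ is self-adjoint in $L^2$. The variational discretization [9] on $X$ has a unique solution, characterized by
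$$
y_X=S_X(f+u_X),\qquad p_X=S_X(y_X-y_d),\qquad u_X=P(-p_X/\alpha). \tag{2.1}
$$
The choice $X=H_0^1(\Omega)$ gives the exact solution $(u,y,p)$, with $y,p\in H^2(\Omega)$. We put $M=\|f+u\|_0+\|y-y_d\|_0$.

Let $\mathcal T_H$ be a simplicial mesh. Regular refinement divides each edge into $\beta\ge2$ equal parts, and we assume that the resulting family is shape regular and quasi-uniform. Let $\mathcal T_1$ be $\mathcal T_H$ or one of its refinements, and let $\mathcal T_k$ be the refinement of $\mathcal T_{k-1}$, with size $h_k=\beta^{1-k}h_1$. The linear finite element spaces are
$$
\{0\}\ne V_H\subseteq V_1\subset V_2\subset\cdots\subset H_0^1(\Omega),\qquad N_k=\dim V_k .
$$
We write $R_k,S_k,S_H$ for the corresponding operators. Define $A_k:V_k\to V_k$ by $(A_kv,w)=a(v,w)$, and put $D_k=R_k-R_{k-1}$ and $Z_k=D_kV_k$.

The constants $c,C,C_0,H_0,\theta_0>0$ depend only on $\Omega,\alpha,\beta$ and the mesh regularity. The last two are chosen small enough in finitely many places below. **We assume $H\le H_0$ throughout.** The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may also depend on $\mathcal T_H$, $\mathcal T_1$ and the quantities fixed in the statement concerned, but never on the level.

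We use the following standard facts [4]. If $X\supset V_H$, then
$$
\|(I-R_X)v\|_0\le CH|(I-R_X)v|_1,\qquad
\|(S-S_X)g\|_0+H|(S-S_X)g|_1\le CH^2\|g\|_0 . \tag{2.2}
$$
The same holds with $h_k$ in place of $H$ if $X\supset V_k$. For $v\in V_k$,
$$
|v|_1\le Ch_k^{-1}\|v\|_0,\qquad \|A_kv\|_0\le Ch_k^{-1}|v|_1,\qquad \|v\|_\infty\le Ch_k^{-1/2}|v|_1 . \tag{2.3}
$$
If $\zeta\in Z_k$, then $\|\zeta\|_0\le Ch_k|\zeta|_1$, and $A_k\zeta$ is $L^2$-orthogonal to $V_{k-1}$. A piecewise linear function in $H^2(\Omega)$ is affine, so $V_H\cap H^2(\Omega)=\{0\}$. We also need an elementary perturbation property.

**(P)** Suppose that a fixed number of vectors have an energy Gram matrix bounded below, and that each is changed by at most $\epsilon$ in energy. Then the Ritz projection onto their span changes by $O(\epsilon)$ in $|\cdot|_1$.

**Lemma 2.1.** *Let $\xi=(I-R_X)y$, $\pi=(I-R_X)p$ and $e_X=\|u-u_X\|_0+\|y-y_X\|_0+\|p-p_X\|_0$. Then*
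$$
c(\|\xi\|_0+\|\pi\|_0)\le e_X\le C(\|\xi\|_0+\|\pi\|_0),\qquad
|y-y_X|_1+|p-p_X|_1\le C(|\xi|_1+|\pi|_1). \tag{2.4}
$$
*If $u=-p/\alpha$ and $u_X=-p_X/\alpha$, then*
$$
(\alpha+S_X^2)(u_X-u)=\pi+S_X\xi . \tag{2.5}
$$
*A change $(\delta f,\delta y_d)$ of the data changes $u_X$ in $L^2$ by at most $C(\|\delta f\|_0+\|S_X\delta y_d\|_0)$.*

*Proof.* From (2.1),
$$
y_X-y=S_X(u_X-u)-\xi,\qquad p_X-p=S_X(y_X-y)-\pi . \tag{2.6}
$$
This gives (2.5) and the lower bound in (2.4). The variational inequalities that characterize $P$ give
$$
\alpha\|u_X-u\|_0^2\le-(p_X-p,u_X-u)=-\|S_X(u_X-u)\|_0^2+(\pi+S_X\xi,u_X-u).
$$
Hence $\alpha\|u_X-u\|_0\le\|\pi+S_X\xi\|_0$, and (2.6) yields both upper bounds. For the last assertion, apply the same argument to $\delta p_X=S_X^2(\delta u_X+\delta f)-S_X\delta y_d$. ∎

## 3. Multilevel correction method with inexact solves

We write the method of [6, Section 3] with its inner errors $r_k,s_k\in V_k$ displayed.

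**Algorithm 3.1.** Let $(u_1,y_1,p_1)$ solve (2.1) on $V_1$. For $k=2,\dots,n$:

1. Compute $\hat y_k=y_k^*+r_k$, where $y_k^*=S_k(f+u_{k-1})$.
2. Compute $\hat p_k=p_k^*+s_k$, where $p_k^*=S_k(\hat y_k-y_d)$.
3. Let $(u_k,y_k,p_k)$ solve (2.1) on $W_k=V_H+\operatorname{span}\{\hat y_k,\hat p_k\}$.

Put $Q_k=I-R_{W_k}$ and
$$
e_k=\|u-u_k\|_0+\|y-y_k\|_0+\|p-p_k\|_0,\qquad q_k=\|Q_kr_k\|_0+\|Q_ks_k\|_0 .
$$
We first show that $e_k$ is governed by $q_k$. The factor $H^2$ below has a counterpart for eigenvalue problems in [5].

**Lemma 3.2.** *With $\omega_k=Mh_k^2+H^2e_{k-1}+H^2\|r_k\|_0$, we have*
$$
e_k\le C_0(q_k+\omega_k),\qquad q_k\le C_0(e_k+\omega_k). \tag{3.1}
$$

*Proof.* Steps 1 and 2 give
$$
\begin{aligned}
y-\hat y_k&=(y-R_ky)+S_k(u-u_{k-1})-r_k,\\
p-\hat p_k&=(p-R_kp)+S_k(y-\hat y_k)-s_k .
\end{aligned} \tag{3.2}
$$
The operator $Q_k$ annihilates $\hat y_k$ and $\hat p_k$, and it fixes $y-R_ky$ and $p-R_kp$. By (2.2), $Q_kS_k=S_k-S_{W_k}$ has $L^2$ norm at most $CH^2$. Therefore
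$$
\|Q_ky+Q_kr_k\|_0+\|Q_kp+Q_ks_k\|_0\le C\omega_k .
$$
Now use (2.4) with $X=W_k$. ∎

We choose $H_0$ so that $C_0H_0^2\beta^2\le\frac12$. We have $e_1\le CMh_1^2$ and $q_k\le CH(|r_k|_1+|s_k|_1)$. Induction therefore gives, for $0<\gamma\le2$,
$$
|r_k|_1+|s_k|_1\le\eta h_k^\gamma\ \text{ for all }k\le n
\quad\Longrightarrow\quad e_n\le C(Mh_n^2+H\eta h_n^\gamma). \tag{3.3}
$$
The case $\gamma=2$ is the estimate of [6].

Call a run of Algorithm 3.1 *$(\sigma,\eta)$-admissible* if, on every level,
$$
\|r_k\|_0,\ \|s_k\|_0\le\eta h_k^2,\qquad |r_k|_1,\ |s_k|_1\le\eta h_k^\sigma .
$$

**Theorem 3.3.** *Fix $1\le\sigma<2$, $\eta>0$ and data with $(y,p)\ne(0,0)$. Let $e_n^{\max}$ be the supremum of $e_n$ over all $(\sigma,\eta)$-admissible runs. For all large $n$,*
$$
e_n^{\max}\asymp
\begin{cases}
h_n^{1+\sigma/2}&\text{if $y$ and $p$ are linearly independent},\\
h_n^{\sigma}&\text{if $y$ and $p$ are linearly dependent}.
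\end{cases}
$$

*Proof.* *Upper bounds.* By (3.3), $e_k\lesssim h_k^\sigma$ in both cases. By (3.2), $\hat y_k\to y$ and $\hat p_k\to p$ in energy, uniformly over admissible runs.

Suppose that $y,p$ are independent, and let $\{w_i\}$ be a basis of $V_H$. Since $V_H\cap H^2=\{0\}$, the family $\{w_i,y,p\}$ is independent. Thus the $L^2$ and energy Gram matrices of $\{w_i,\hat y_k,\hat p_k\}$ have nonsingular limits. For large $k$ and all $v\in H_0^1(\Omega)$ it follows that
$$
\|R_{W_k}v\|_0\asymp\sum_i|a(v,w_i)|+|a(v,\hat y_k)|+|a(v,\hat p_k)| . \tag{3.4}
$$
For $v\in\{r_k,s_k\}$, the last two terms are $O(h_k^2)$, because
$$
a(v,\hat y_k)=(f+u_{k-1},v)+a(v,r_k),\qquad a(v,\hat p_k)=(\hat y_k-y_d,v)+a(v,s_k).
$$
For $w\in V_H$, let $J_F(w)$ be the jump of its normal derivative across an interior face $F$ of $\mathcal T_H$. Integration by parts and the multiplicative trace inequality give
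$$
a(v,w)=\sum_FJ_F(w)\int_Fv,\qquad |a(v,w)|\lesssim\|v\|_0^{1/2}|v|_1^{1/2}|w|_1 . \tag{3.5}
$$
Hence $q_k\lesssim h_k^{1+\sigma/2}$. Induction in (3.1) gives $e_n\lesssim h_n^{1+\sigma/2}$.

*Lower bounds.* We take $r_k=s_k=0$ for $k<n$. Then $e_{n-1}\lesssim h_n^2$, and (3.1) gives, for every admissible $r_n,s_n$,
$$
e_n\ge c\big(\|R_{W_n}r_n\|_0+\|R_{W_n}s_n\|_0\big)-O(h_n^2). \tag{3.6}
$$

*The independent case.* Fix a basis function $w$ of $V_H$ and a face $F$ with $J_F(w)\neq0$. Let $b_j$ be the sum of the nodal basis functions of $V_j$ whose nodes lie in the relative interior of $F$. It vanishes on all other coarse faces. For large $j$,
$$
\|b_j\|_0\lesssim h_j^{1/2},\qquad |b_j|_1\lesssim h_j^{-1/2},\qquad |a(b_j,w)|\gtrsim1 .
$$
Let $j$ be the largest level with $h_j\ge h_n^{2-\sigma}$. For large $n$ we have $j\le n$, and $j\to\infty$ as $n\to\infty$. The choice
$$
r_n=0,\qquad s_n=\kappa h_n^2h_j^{-1/2}b_j
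$$
is admissible for a small fixed $\kappa>0$. It satisfies $|a(s_n,w)|\gtrsim h_n^{1+\sigma/2}$, so (3.4) and (3.6) give the result.

*The dependent case.* Choose $c_1,c_2$ with $c_1^2+c_2^2=1$ and $c_1y+c_2p=0$. Then $v=c_1p-c_2y$ is nonzero, so $v\notin V_H$. Put $X=V_H+\mathbb Rv$. Fix $\psi\in H_0^1(\Omega)$ with $\psi+c_1c_2S\psi\notin X$; a Dirichlet eigenfunction with a large enough eigenvalue will do. Take any $\zeta_n\in Z_n$ with $|\zeta_n|_1=1$, and set
$$
(r_n,s_n)=\kappa h_n^\sigma\zeta_n\,(-c_2,c_1)+\kappa h_n^2(\zeta_n+t_nR_n\psi)\,(c_1,c_2),\qquad t_n\in\{0,1\}.
$$
Since $\|\zeta_n\|_0\le Ch_n$, both choices are admissible for a small fixed $\kappa$. Using $c_1(f+u)+c_2(y-y_d)=0$, we find
$$
z_n:=\frac{c_1\hat y_n+c_2\hat p_n}{\kappa h_n^2}=\zeta_n+\chi_n,
$$
where
$$
\chi_n=t_nR_n\psi+S_ng_n,\qquad g_n=\frac{c_1(u_{n-1}-u)+c_2(\hat y_n-y)}{\kappa h_n^2}.
$$
The $g_n$ are bounded in $L^2$ by (3.2). As $S:L^2\to H_0^1$ is compact, (2.2) shows that the $\chi_n$ are relatively compact in $H_0^1$.

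Switching $t_n$ from $0$ to $1$ changes $\chi_n$ by $R_n\psi+c_1c_2S_nR_n\psi$, whose limit lies outside $X$. We may therefore choose $t_n$ so that the energy distance from $\chi_n$ to $X$ stays bounded below.

Now $W_n=X_n+\mathbb Rz_n$ with $X_n=V_H+\mathbb R(c_1\hat p_n-c_2\hat y_n)$, and $|R_{X_n}-R_X|_1\to0$ by (P). Also $\zeta_n\to0$ weakly in $H_0^1$ and strongly in $L^2$. Every subsequence thus has a further subsequence along which
$$
(I-R_{X_n})z_n=\zeta_n+\chi+o(1)\quad\text{in energy, for some }\chi\ne0 .
$$
Along it,
$$
R_{W_n}\zeta_n=R_{X_n}\zeta_n+\frac{a(\zeta_n,(I-R_{X_n})z_n)}{|(I-R_{X_n})z_n|_1^2}(I-R_{X_n})z_n
\ \longrightarrow\ \frac{\chi}{1+|\chi|_1^2}\quad\text{in }L^2 .
$$
Hence $\liminf\|R_{W_n}\zeta_n\|_0>0$. Since $c_1s_n-c_2r_n=\kappa h_n^\sigma\zeta_n$, estimate (3.6) gives $e_n\gtrsim h_n^\sigma$. ∎

**Remark 3.4.** The theorem makes no assumption on the active set, and smoothness of the data does not improve the orders. The linear test problem in [6, Section 5] has $p=-2\pi^2\alpha y$, so it belongs to the dependent case.

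## 4. Application to multigrid inner solvers

In Section 3 the inner errors could be chosen freely within the tolerance. We now let a multigrid iteration produce them. With the nodal basis $\{\varphi_i\}$ of $V_k$, let
$$
K_kv=v-\sum_i\lambda_i^{-1}a(v,\varphi_i)\varphi_i,\qquad ch_k^{d-2}\le\lambda_i\le Ch_k^{d-2}.
$$
This is the error operator of Richardson or Jacobi smoothing, and it is $a$-self-adjoint. We assume that the damping places its spectrum in $[\vartheta,1]$ for a fixed $\vartheta\in(0,1)$. Constants in estimates for the cycles may depend on the smoother.

A symmetric cycle with $m$ smoothing steps on each side has the error operator
$$
E_k=K_k^m(D_k+G_{k-1}R_{k-1})K_k^m .
$$
Here $G_{k-1}$ is the error operator of the solver on $V_{k-1}$. We assume that it is $a$-self-adjoint with spectrum in $[0,1]$. With $E_1=0$, the choices $G_{k-1}=0$, $E_{k-1}$ and $E_{k-1}^2$ give the two-grid cycle, the V-cycle and the W-cycle. These three satisfy $|E_k|_1\le C/(C+m)$, and the last two cost $O(N_k)$ [3, 4, 8].

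On level $k$ we apply $\nu_k$ cycles, starting from $y_{k-1}$ and $p_{k-1}$. Thus
$$
r_k=\mathcal E_k(y_{k-1}-y_k^*),\qquad s_k=\mathcal E_k(p_{k-1}-p_k^*),\qquad \mathcal E_k=E_k^{\nu_k}.
$$
**Throughout this section we assume $\theta_k:=|\mathcal E_k|_1\le\theta_0\le\frac12$.** For the three standard cycles, a sufficiently large fixed $\nu_k$ ensures this.

**Lemma 4.1.** *For every $\zeta\in Z_k$,*
$$
a(\mathcal E_k\zeta,\zeta)\ge\mu_k|\zeta|_1^2,\qquad \mu_k:=\vartheta^{2m\nu_k}. \tag{4.1}
$$
*For the W-cycle with $m$ large enough, $\|E_kv\|_0\le Ch_k|v|_1$ for all $v\in V_k$.*

*Proof.* Let $|\zeta|_1=1$. Then
$$
a(E_k\zeta,\zeta)\ge|D_kK_k^m\zeta|_1^2\ge a(K_k^m\zeta,\zeta)^2\ge\vartheta^{2m}.
$$
Since $E_k$ is self-adjoint and nonnegative, Jensen's inequality for its spectral measure gives (4.1).

The operator $K_k$ is also self-adjoint for the inner product $\sum_i\lambda_iv_iw_i$ of nodal values. Hence $\|K_k^mv\|_0\le C\|v\|_0$, uniformly in $m$. For the W-cycle, the best constant $L_k$ in $\|E_kv\|_0\le L_kh_k|v|_1$ therefore satisfies
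$$
L_k\le C(1+|E_{k-1}|_1L_{k-1}).
$$
For large $m$ we have $C|E_{k-1}|_1\le\frac12$, so $L_k\le 2C$. ∎

**Lemma 4.2.** *For all $k\ge2$,*
$$
|y-\hat y_k|_1+|p-\hat p_k|_1+|y_{k-1}-y_k^*|_1+|p_{k-1}-p_k^*|_1\le CMh_k .
$$
*In particular $|r_k|_1+|s_k|_1\le CM\theta_kh_k$.*

*Proof.* Put $\varepsilon_k=|y-y_k|_1+|p-p_k|_1$. By (2.4) and (2.2), $e_k\le CH\varepsilon_k$. As in (3.2),
$$
|y-y_k^*|_1\le C(Mh_k+H\varepsilon_{k-1}),\qquad |p-p_k^*|_1\le C(Mh_k+|y-\hat y_k|_1).
$$
The contraction property gives $|y-\hat y_k|_1\le2|y-y_k^*|_1+\theta_0\varepsilon_{k-1}$, and likewise for $p$. Hence, by (2.4),
$$
\varepsilon_k\le C(|y-\hat y_k|_1+|p-\hat p_k|_1)\le C\big(Mh_k+(H+\theta_0)\varepsilon_{k-1}\big).
$$
Choose $H_0,\theta_0$ with $C(H_0+\theta_0)\beta\le\frac12$. Induction gives $\varepsilon_k\le CMh_k$, and all the assertions follow. ∎

The method is thus optimal in energy. With the W-cycle of Lemma 4.1, the inner errors are also $O(h_k^2)$ in $L^2$. The next theorem shows that the control error can nevertheless be of order $h_n$.

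**Theorem 4.3.** *Let $u_a\le-1$ and $u_b\ge1$. There are $c_*,C_*>0$ and $n_0$, independent of the cycles and their number, with the following property. For each $n\ge n_0$ there are data with $\|f\|_0+\|y_d\|_0\le1$ such that*
$$
\|u-u_n\|_0\ge c_*\,\vartheta^{2m\nu_n}h_n-C_*h_n^2 .
$$

*Proof.* *Choice of the data.* Fix linearly independent $y^\circ,p^\circ\in C_c^\infty(\Omega)$, and put
$$
u^\circ=-p^\circ/\alpha,\qquad f^\circ=-\Delta y^\circ-u^\circ,\qquad y_d^\circ=y^\circ+\Delta p^\circ,\qquad W^\circ=V_H+\operatorname{span}\{y^\circ,p^\circ\}.
$$
Write $h,\mathcal E,W,Q$ for $h_n,\mathcal E_n,W_n,Q_n$. Since $\dim Z_n\to\infty$, for large $n$ there is $\zeta\in Z_n$ with $|\zeta|_1=1$ such that both $\zeta$ and $\mathcal E\zeta$ are $a$-orthogonal to $W^\circ$. Take
$$
f=tf^\circ,\qquad y_d=t(y_d^\circ-A_n\zeta),\qquad t=\kappa h .
$$
By (2.3), these data lie in the unit ball for a small fixed $\kappa>0$.

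For large $n$, the auxiliary data $t(f^\circ,y_d^\circ)$ have the solution $t(u^\circ,y^\circ,p^\circ)$. We have $SA_n\zeta=\zeta+(S-S_n)A_n\zeta=O(h)$ in $L^2$. Lemma 2.1 therefore gives
$$
\|u-tu^\circ\|_0\lesssim th . \tag{4.2}
$$

*The added vectors.* The function $A_n\zeta$ is orthogonal to $V_{n-1}$. So the run coincides with the run for the auxiliary data up to and including step 1 on level $n$. Apply Lemma 4.2 to the auxiliary run and use the linearity of the last solve. With $\hat\zeta=\zeta-\mathcal E\zeta$ we obtain, in energy,
$$
\hat y_n/t=y^\circ+O(h),\qquad \hat p_n/t=p^\circ+\hat\zeta+O(h). \tag{4.3}
$$

*The control.* We have $S_Wy_d=t(S_Wy_d^\circ-R_W\zeta)=O(t)$ in energy. Comparison with zero data in Lemma 2.1 gives $\|u_n\|_0\lesssim t$, and hence $|p_n|_1\lesssim t$. By (2.3), $\|p_n\|_\infty\lesssim h^{1/2}$, so $u_n=-p_n/\alpha$ for large $n$. The computation that led to (2.5), together with (4.3), now gives
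$$
(\alpha+S_W^2)(u_n/t-u^\circ)=Q(p^\circ+\zeta)-\zeta+S_WQy^\circ=Q\mathcal E\zeta+O(h)\quad\text{in }L^2. \tag{4.4}
$$

It remains to bound $Q\mathcal E\zeta$ from below. Let $X=V_H+\mathbb Ry^\circ$ and $\pi=(I-R_X)p^\circ$, a fixed nonzero element of $W^\circ$. By (4.3) and (P), $R_W$ is within $O(h)$ of the Ritz projection onto the orthogonal sum $X\oplus\mathbb R(\pi+\hat\zeta)$. Hence, in energy,
$$
Qp^\circ=\pi-\ell(\pi+\hat\zeta)+O(h),\qquad
\ell=\frac{|\pi|_1^2}{|\pi|_1^2+|\hat\zeta|_1^2}\ge\frac{|\pi|_1^2}{|\pi|_1^2+1}.
$$
Since $a(\mathcal E\zeta,\pi)=0$, estimate (4.1) yields
$$
(Q\mathcal E\zeta,\Delta p^\circ)=-a(\mathcal E\zeta,Qp^\circ)
=\ell\,a(\mathcal E\zeta,\zeta-\mathcal E\zeta)+O(h)\ge\ell(1-\theta_0)\mu_n-O(h).
$$
The Cauchy–Schwarz inequality, (4.4) and (4.2) complete the proof. ∎

We can now determine the work spent on the boundary value problems. Let
$$
\mathfrak e_n=\sup\{\|u-u_n\|_0:\ \|f\|_0+\|y_d\|_0\le1\}.
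$$

**Theorem 4.4.** *Let $u_a\le-1$ and $u_b\ge1$. If $\nu_k=\nu$ is fixed, then $\mathfrak e_n\asymp h_n$ for large $n$. If $\mathfrak e_n\lesssim h_n^2$, then*
$$
2m\nu_n\ge\frac{\log(1/h_n)}{\log(1/\vartheta)}-O(1),
$$
*so the cycles on level $n$ cost at least a constant times $N_n\log N_n$. Conversely, V-cycles of total cost $O(N_n\log N_n)$ achieve $\mathfrak e_n\lesssim h_n^2$.*

*Proof.* The lower bounds follow from Theorem 4.3, since a smoothing step on level $n$ updates $N_n$ values. On the unit ball of data, Lemma 2.1 gives $M\le C$. Lemma 4.2 and (3.3) with $\gamma=1$ then give $\mathfrak e_n\lesssim h_n$.

Finally, $\nu_k=O(k)$ V-cycles suffice for $\theta_k\le\min\{\theta_0,h_k\}$. Then (3.3) applies with $\gamma=2$, and the cost is $\sum_{k\le n}O(kN_k)=O(N_n\log N_n)$. ∎

The data in Theorem 4.3 depend on $n$. We next fix both the solver and the data, by a gliding hump construction.

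**Theorem 4.5.** *Let $m=1$ and let $\nu_k=\nu$ be fixed. There is $\epsilon>0$, depending on $\nu$, the smoother and the meshes, with the following property. Suppose that*
$$
\|G_kv\|_0\le\epsilon h_k|v|_1\qquad\text{for all }k\text{ and }v\in V_k. \tag{4.5}
$$
*Take any data whose state and adjoint are linearly independent. Then an arbitrarily small $L^2$ perturbation of $y_d$ gives a problem for which, for all large $n$,*
$$
n^{-1}h_n^{3/2}\lesssim e_{n-1}+e_n\lesssim h_n^{3/2}.
$$

Condition (4.5) holds for the two-grid cycle. By Lemma 4.1 it also holds when $G_k$ represents a sufficiently large fixed number of W-cycles. In that case each inner solve costs $O(N_k)$.

*Proof.* By (4.5), $\|E_kv\|_0\lesssim h_k|v|_1$. Lemma 4.2 then shows that the run is $(1,\eta)$-admissible for some $\eta$. Independence persists under small perturbations, so Theorem 3.3 gives the upper bound.

*Step 1.* Fix $w\in V_H$ and a face $F$ with $J_F(w)\ne0$. Dropping the index $n$, we show that for large $n$
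$$
|D\mathcal Ew|_1\gtrsim h^{1/2}. \tag{4.6}
$$
Let $b=w-Kw$. By (3.5), the nodal values of $b$ vanish off the coarse faces and are $O(h)$ on them. In the relative interior of $F$ they have modulus $\asymp h$. In particular $|b|_1\lesssim h^{1/2}$.

Fix a closed ball in the relative interior of $F$. It contains $\gtrsim h^{1-d}$ nodes $x$ of $\mathcal T_{n-1}$. Each is a vertex of a simplex $T\in\mathcal T_{n-1}$ with an edge that leaves $F$ at $x$ and otherwise lies in the interior of a coarse simplex. On this edge, $|b(x)|\asymp h$, while $b$ vanishes at the other $\beta\ge2$ nodes of $\mathcal T_n$. By scaling, the $L^2(T)$ distance from $b$ to the affine functions is $\gtrsim h^{1+d/2}$.

Each $T$ occurs at most $d$ times. Summing gives $\|Db\|_0\gtrsim h^{3/2}$. Since $Db\in Z_n$, we conclude that $|DKw|_1=|Db|_1\gtrsim h^{1/2}$.

For the two-grid operator $\bar E=KDK$ we have
$$
D\bar E^\nu w=(DKD)(DK^2D)^{\nu-1}DKw .
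$$
On $Z_n$, the operators $DKD$ and $DK^2D$ are bounded below by $\vartheta$ and $\vartheta^2$. Thus $|D\bar E^\nu w|_1\gtrsim h^{1/2}$.

Next, $E-\bar E=KGR_{n-1}K$ with $G=G_{n-1}$. From (4.5) and (2.3), $|G|_1\le C\epsilon$. By symmetry and (3.5),
$$
|Gw|_1=\sup_{v\in V_{n-1},\,|v|_1=1}a(Gv,w)\lesssim\epsilon h^{1/2}.
$$
Hence $|(E-\bar E)w|_1\le|G(w-R_{n-1}b)|_1\lesssim\epsilon h^{1/2}$. We also have $|\bar Ew|_1\le|b|_1\lesssim h^{1/2}$. Therefore
$$
E^\nu w-\bar E^\nu w=E^{\nu-1}(E-\bar E)w+(E^{\nu-1}-\bar E^{\nu-1})\bar Ew=O(\epsilon h^{1/2})
$$
in energy, with a constant independent of $\epsilon$. This proves (4.6) for small $\epsilon$.

The unit vectors $\zeta_n=D\mathcal Ew/|D\mathcal Ew|_1\in Z_n$ consequently satisfy
$$
a(\mathcal E_n\zeta_n,w)\gtrsim h_n^{1/2},\qquad \|\mathcal E_n\zeta_n\|_0\lesssim h_n . \tag{4.7}
$$

*Step 2.* Replace the target by
$$
y_d-\sum_{n\ge n_0}t_nh_nA_n\zeta_n,\qquad t_n=\pm1/n .
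$$
The functions $h_nA_n\zeta_n$ are bounded and mutually orthogonal in $L^2$. The perturbation is therefore $O(n_0^{-1/2})$ for every choice of signs. For large $n_0$, Lemmas 2.1 and 4.2 keep $(\hat y_n,\hat p_n)$, $n\ge n_0$, in a small energy neighborhood of the unperturbed state and adjoint. So (3.4) and (P) hold uniformly in the signs.

The run up to level $n$ does not depend on later signs, so we may choose the signs inductively. Given the earlier ones, mark the two possibilities on level $n$ by $\pm$. They have the same $\hat y_n$, and
$$
s_n^+-s_n^-=-2n^{-1}h_n\mathcal E_n\zeta_n,\qquad |Q_n^+-Q_n^-|_1\lesssim h_n,\qquad |s_n^-|_1\lesssim h_n .
$$
It follows that
$$
Q_n^+s_n^+-Q_n^-s_n^-=-2n^{-1}h_nQ_n^+\mathcal E_n\zeta_n+O(h_n^2).
$$
By (3.4) and (4.7), $\|Q_n^+\mathcal E_n\zeta_n\|_0\gtrsim h_n^{1/2}$ for large $n$. Since $nh_n^{1/2}\to0$, one of the two signs gives $q_n\gtrsim n^{-1}h_n^{3/2}$. We choose that sign. The second inequality in (3.1) then gives the lower bound. ∎

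## 5. An example for general inner solvers

For a single correction step, we need neither a rough target nor a linear solver. Let $\Phi_n(g,v)\in V_n$ be the output of a solver with right-hand side $g$ and initial guess $v$. We assume only that $\Phi_n$ is continuous and that
$$
|\Phi_n(g,v)-S_ng|_1\le\theta_0|v-S_ng|_1 .
$$
This allows, for instance, a sufficiently large fixed number of conjugate gradient steps preconditioned by multigrid.

Let $u_a\le-1$ and $u_b\ge1$. Fix any $y_d\neq0$ with $\|Sy_d\|_\infty<\alpha$, and put $p^\circ=-Sy_d$ and $f^\circ=p^\circ/\alpha$. The data $(f^\circ,y_d)$ have the solution $(-f^\circ,0,p^\circ)$. Define
$$
\bar p=R_np^\circ,\qquad \tilde p=\Phi_n(-y_d,R_{n-1}p^\circ),\qquad \tau_n=\min_{v\in V_H+\mathbb R\tilde p}|\bar p-v|_1 .
$$
Thus $\tau_n$ is the energy error of the solver on the adjoint equation, after the best rescaling and coarse correction.

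**Theorem 5.1.** *For every large $n$ there is $f$ with $\|f-f^\circ\|_0\lesssim h_n^2$ that has the following property. Start from the exact discrete solution $(u_{n-1},y_{n-1},p_{n-1})$ on $V_{n-1}$. Perform one correction step with the solver $\Phi_n$ and the initial guesses $y_{n-1},p_{n-1}$. Then*
$$
\|u-u_n\|_0\ge cH\tau_n-O(h_n^2).
$$
*If $y_d\in C^\infty(\overline\Omega)$ and $\Phi_n$ consists of a fixed number of the cycles of Section 4, then $\tau_n\gtrsim h_n$ for infinitely many $n$.*

*Proof.* For the first assertion we may assume $\tau_n>0$. Put $X=V_H+\mathbb R\tilde p$ and write $(I-R_X)\bar p=\tau_n\rho$ with $|\rho|_1=1$. Since $|\tilde p-p^\circ|_1\lesssim h_n$, we have $\tilde p\notin V_H$ for large $n$.

Let $Y\subset V_n$ be the finite element space on the first refinement of $\mathcal T_H$. At least three edges meet at an interior vertex, so $\dim Y\ge\dim V_H+3$. Hence there is $\psi\in Y$ with $|\psi|_1=1$ that is $a$-orthogonal to $X+\mathbb R\rho$. Choose its sign so that $(\psi,\rho)\le0$. By the inverse inequality, $\|\rho-\psi\|_0\ge\|\psi\|_0\ge cH$. With $z=\rho+\psi$,
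$$
(I-R_{X+\mathbb Rz})\bar p=\tfrac12\tau_n(\rho-\psi).
$$
Replace $z$ by any $z'$ with $|z'-z|_1\le\theta_0|z|_1$. The left side changes by a function that has energy norm at most $C\theta_0\tau_n$ and is $a$-orthogonal to $V_H$. By (2.2), for small $\theta_0$,
$$
\|(I-R_{X+\mathbb Rz'})\bar p\|_0\ge cH\tau_n . \tag{5.1}
$$

For $\epsilon>0$ define
$$
y_{n-1}=\epsilon R_{n-1}z,\quad p_{n-1}=S_{n-1}(y_{n-1}-y_d),\quad u_{n-1}=P(-p_{n-1}/\alpha),\quad f=\epsilon A_nz-u_{n-1}.
$$
This triple solves (2.1) on $V_{n-1}$, and $y_n^*=\epsilon z$. Hence $z'=\hat y_n/\epsilon$ is allowed in (5.1). As $\epsilon\to0$, continuity of $\Phi_n$ gives $\hat p_n\to\tilde p$, while $f\to-P(S_{n-1}y_d/\alpha)$. Using (P), we can fix $\epsilon$ so small that
$$
\|Q_n\bar p\|_0\ge cH\tau_n,\qquad \|f-f^\circ\|_0\lesssim h_n^2,\qquad |\hat p_n-p^\circ|_1\lesssim h_n .
$$

By Lemma 2.1 and elliptic regularity, $y$ and $p-p^\circ$ are $O(h_n^2)$ in $H^2$. Therefore
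$$
Q_ny=O(h_n^2),\qquad Q_np=Q_n\bar p+O(h_n^2)\qquad\text{in }L^2 .
$$
By (2.4), $|p_n-p^\circ|_1\lesssim h_n$. So, by (2.3), $p_n$ is uniformly within $O(h_n^{1/2})$ of the nodal interpolant of $p^\circ$. Thus $\|p\|_\infty$ and $\|p_n\|_\infty$ are less than $\alpha$ for large $n$. The constraints are inactive, and (2.5) proves the first assertion.

For multigrid cycles, $\tilde p=\bar p-\mathcal E_n\zeta$ with $\zeta=D_np^\circ$ and $|\zeta|_1\lesssim h_n$. Write $\bar p=t\tilde p+w+v$ with $w\in V_H$ and $|v|_1=\tau_n\lesssim h_n$. Then
$$
(1-t)\bar p-w+t\mathcal E_n\zeta=v .
$$
The distance from $\bar p$ to $V_H$ stays bounded below, so $t=1+O(h_n)$. Testing with $\zeta$ and using (4.1) gives
$$
\tau_n\ge\mu_n|D_np^\circ|_1-O(h_n^2).
$$
The function $p^\circ$ is smooth, with nonvanishing Hessian, on some ball. There, by Taylor's formula, $\nabla p^\circ$ has $L^2$ distance $\gtrsim h_n$ from the piecewise constants. Hence
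$$
\sum_{k>n}|D_kp^\circ|_1^2=|p^\circ-R_np^\circ|_1^2\gtrsim h_n^2 .
$$
This forces $|D_np^\circ|_1\gtrsim h_n$ for infinitely many $n$. ∎

## 6. Comparison with a defect correction step

To locate the cause of the loss, we keep steps 1 and 2 and replace the Galerkin step. The replacement is the two-grid correction for equations of the second kind [7, 8], written with constraints. We claim no novelty for it.

**Algorithm 6.1.** In Algorithm 3.1, replace step 3 as follows. Let $u_k$ minimize
$$
\tfrac12\|S_H(v-u_{k-1})\|_0^2+(\hat p_k,v)+\tfrac\alpha2\|v\|_0^2\qquad\text{over }u_a\le v\le u_b,
$$
and set $y_k=\hat y_k+S_H(u_k-u_{k-1})$ and $p_k=\hat p_k+S_H(y_k-\hat y_k)$.

**Theorem 6.2.** *Suppose that $\|r_k\|_0\le\theta_0\|y_{k-1}-y_k^*\|_0$ and $\|s_k\|_0\le\theta_0\|p_{k-1}-p_k^*\|_0$ for all $k$. Then Algorithm 6.1 satisfies $e_n\le CMh_n^2$. A sufficiently large fixed number of the W-cycles of Lemma 4.1 meets this hypothesis, at a total cost $O(N_n)$ for the boundary value problems.*

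*Proof.* The optimality condition is $u_k=P(-p_k/\alpha)$. By (3.2), the errors satisfy (2.6) with $S_X=S_H$ and
$$
\xi=(y-R_ky)+(S_k-S_H)(u-u_{k-1})-r_k,\qquad
\pi=(p-R_kp)+(S_k-S_H)(y-\hat y_k)-s_k .
$$
The proof of Lemma 2.1 gives
$$
e_k\le C(Mh_k^2+H^2e_{k-1}+\|r_k\|_0+\|s_k\|_0).
$$
The hypothesis bounds the last two terms by $C\theta_0(Mh_k^2+e_{k-1})$. Induction gives the estimate once $C(H_0^2+\theta_0)\beta^2\le\frac12$. For W-cycles, Lemma 4.1 and (2.3) give $\|E_k^\nu v\|_0\le C|E_k|_1^{\nu-1}\|v\|_0$, which proves the last assertion. ∎

## 7. Concluding remarks

For the linear-quadratic problem with $(y,p)\ne(0,0)$, the exponent two in the inner tolerance of [6] cannot be lowered. With the cycles of Section 4, Algorithm 3.1 cannot have both linear inner work and second order accuracy uniformly in the data. The same W-cycles give both in Algorithm 6.1, so the loss comes from the Galerkin step on the enlarged space.

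The $N\log N$ bound is proved for the stationary cycles of Section 4, not for every Poisson solver. We also do not claim a loss of order when a smooth datum and a standard solver are both held fixed, so our results are consistent with the experiments reported in [6]. Whether Theorem 4.5 extends to plain V- and W-cycles remains open.
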